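# Explaining Models: A Short Proof of Futility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Yoder and Zentefis (2024a) show that no finite-dimensional linear explanation of a model can help a decision maker who maximizes their worst-case payoff. I prove this theorem at full strength from one linear dependence among $n+1$ vectors, where $n$ is the dimension of the space of explanations. The proof needs no lemmas and no functional analysis, and it also applies when the true model is known to be a polynomial or a neural network. Their other main theorem, that least squares explanations are almost perfect for a decision maker who maximizes their average payoff, is false as stated. I disprove it in their own treatment-effects example and give additional hypotheses under which its conclusion holds.

JEL classification: C50, D81

Keywords: model explanations, worst-case decisions, linear dependence, optimal recovery

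## 1 Introduction

A regulator who cannot inspect a complicated model may instead be shown a short summary of it, such as a list of regression coefficients. Many models share that summary, and some of them may behave very badly. Can the summary at least exclude the worst outcomes?

Yang, Yoder and Zentefis (2024a, henceforth YYZ) study this question for a decision maker (DM) who sees a linear projection of the true model onto an $n$-dimensional space. They state two main results. YYZ Theorem 3 says that every such explanation is worthless to a *Rawlsian* DM, who cares about the worst input. YYZ Theorem 1 says that least squares explanations become almost perfect for a *Utilitarian* DM, who averages over inputs.

This paper gives a short proof of the Rawlsian theorem (Theorem 1 below). Take $n+1$ inputs at which some output would be harmful. For each input, write down the change to the explanation that produces the harmful output there. The explainer sees only $n$ dimensions, so a nontrivial combination of these changes is invisible to it. Scale the combination so that one coefficient equals one. The resulting model has the given explanation and produces the harmful output.

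The Utilitarian theorem cannot be proved as stated, because it is false. A similar dimension count shows that, with bounded payoffs and atomless inputs, explanations are worthless to a Utilitarian DM too (Theorem 3). The Rawlsian theorem is therefore the main result that I set out to reprove.

**Related Literature** The setting and the statements of Theorem 1, Theorem 2 and Proposition 1 are due to YYZ, apart from the strengthenings noted below. All references to their proofs and numbering concern the version of February 12, 2024, which contains the only earlier proof I have examined. I have seen only the abstracts of a revision and of a successor paper (Yang, Yoder and Zentefis 2024b, 2026), so I cannot compare my argument with the proofs there. Neither abstract makes the approximate claim for least squares, and the authors may already have withdrawn it.

Hiding a perturbation in the kernel of a linear measurement is the classical "fooling function" method of optimal recovery and information-based complexity (Micchelli and Rivlin 1977; Traub, Wasilkowski and Woźniakowski 1988). Looking for that perturbation in an $(n+1)$-dimensional space is standard in the theory of widths (Pinkus 1985). My contribution is to choose the perturbations so that this one step proves the whole theorem. The proof of Theorem 3 borrows the idea, familiar from Bahadur and Savage (1956), that a change on an event of small probability can move a mean arbitrarily far.

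In machine learning, Bilodeau, Jaques, Koh and Kim (2024) and Günther, Szabados, Bhattacharjee, Bordt and von Luxburg (2025) prove related impossibility results for feature attributions and local explanations on rich model classes.

**Outline** Section 2 fixes notation. Sections 3 and 4 treat the Rawlsian and Utilitarian regimes. Section 5 compares the new proof with the original, and Section 6 concludes. Proofs follow the references.

## 2 Setting

**Inputs, Outputs and Models** Inputs lie in a convex set $X\subseteq\mathbb R^K$ of dimension $K\ge1$ and have distribution $\mu_0$. Outputs lie in $Y=\mathbb R^M$. The possible true models form a linear space $F$ of functions from $X$ to $Y$. Since $X$ is convex and has more than one point, it has no isolated points.

**Actions and Payoffs** The DM has a finite action set $A$ and a real payoff $u(x,y,a)$ that is continuous in $(x,y)$.

**Example 1 (Treatment Effects: YYZ Example 1).** Here $A=\{0,1\}$, outputs are pairs $y=(y_0,y_1)$ of log-odds of success, and $u(x,y,a)=1/(1+e^{-y_a})$.

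**Explainers and Explanations** The intelligible models form a subspace $\Phi\subseteq F$ of finite dimension $n$. A *decision problem* is a triple $(A,u,\Phi)$. An *explainer* is a linear map $\Gamma:F\to\Phi$ that fixes every element of $\Phi$. It need not be continuous. A model $f$ is *consistent* with the explanation $\phi\in\Phi$ if $\Gamma f=\phi$.

**Utilitarian and Rawlsian Regimes** The values of an explanation in the two regimes are

$$
U(\phi|\Gamma)=\max_{a\in A}\inf_{f\in\Gamma^{-1}(\phi)}\mathbb E[u(x,f(x),a)],
\qquad
R(\phi|\Gamma)=\max_{a\in A}\inf_{\substack{f\in\Gamma^{-1}(\phi)\\ x\in X}}u(x,f(x),a).
$$

Expectations without a subscript are taken under $\mu_0$.

## 3 Rawlsian Regime

The following is YYZ Theorem 3.

**Theorem 1 (Rawlsian Futility).** *Let $F$ contain every bounded Borel function from $X$ to $Y$. For every decision problem, every explainer $\Gamma$ and every $\phi\in\Phi$,*

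$$
R(\phi|\Gamma)=\max_{a\in A}\inf_{\substack{f\in F\\ x\in X}}u(x,f(x),a)=\max_{a\in A}\inf_{\substack{y\in Y\\ x\in X}}u(x,y,a).
$$

The middle term is the DM's value with no explanation. The common value may be $-\infty$.

The proof also counts the inputs at which an explanation can exclude a given output. This yields YYZ Proposition 1 with an explicit bound.

**Proposition 1.** *Under the hypotheses of Theorem 1, fix $y\in Y$. For all but at most $n$ inputs $x$, some model consistent with $\phi$ satisfies $f(x)=y$.*

The bound is attained. On $X=[0,1]$ with $M=1$, let $\Gamma$ interpolate at $n$ fixed nodes by a polynomial of degree less than $n$. The explanation $\phi=0$ then excludes the output $1$ at each node.

The same construction handles an ambiguity-averse DM with *separable* payoffs,

$$
u(x,y,a)=w_0(a)+x^\top w_1(a)+y^\top w_2(a). \tag{1}
$$

Let $\mathcal M$ be a set of Borel priors on $X$. So that expected payoffs are finite, take $x$ and the models in $F$ to be integrable under each prior. The next result is YYZ Theorem 4, without their assumption that $\mathcal M$ is convex.[1]

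**Theorem 2 (Futility under Ambiguity).** *Let $F$ contain every bounded Borel function from $X$ to $Y$, let $u$ satisfy (1), and let $\dim\mathcal M>n$. For every explainer $\Gamma$, every $\phi\in\Phi$ and every $a\in A$,*

$$
\inf_{\substack{\mu\in\mathcal M\\ f\in\Gamma^{-1}(\phi)}}\mathbb E_\mu[u(x,f(x),a)]
=\inf_{\substack{\mu\in\mathcal M\\ f\in F}}\mathbb E_\mu[u(x,f(x),a)]
=\inf_{\substack{\mu\in\mathcal M\\ y\in Y}}\mathbb E_\mu[u(x,y,a)].
$$

[1] YYZ's proof also uses (1), and some restriction on payoffs is necessary. Take $X=[0,1]$, $M=1$, $u=y^2$ and $\mathcal M=\{\mu:\mu(\{0\})\ge1/2\}$. Explain each bounded Borel $f$ by the constant $f(0)$. The explanation $\phi=1$ raises the DM's value from $0$ to $1/2$.

## 4 Utilitarian Regime

In this section $F=L^2(\mu_0)^M$, a case covered by YYZ's assumptions. A DM who knows the true model $f$ obtains

$$
\overline U(f)=\max_{a\in A}\mathbb E[u(x,f(x),a)].
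$$

Let $\Phi_1\subset\Phi_2\subset\cdots$ be subspaces with $\dim\Phi_n=n$, and let $\overline\Gamma_n$ be the orthogonal projection onto $\Phi_n$. YYZ Theorem 1 asserts that, whenever $u$ is Lipschitz in $y$,

$$
U(\overline\Gamma_nf\,|\,\overline\Gamma_n)\longrightarrow\overline U(f)\quad\text{for every }f\in F. \tag{2}
$$

The next theorem contradicts this assertion.

**Theorem 3 (Utilitarian Futility with Bounded Payoffs).** *Let $F=L^2(\mu_0)^M$, with $\mu_0$ atomless, and let $u$ be bounded. For every finite-dimensional $\Phi$, every explainer $\Gamma$ and every $\phi\in\Phi$,*

$$
U(\phi|\Gamma)=\max_{a\in A}\inf_{f\in F}\mathbb E[u(x,f(x),a)].
$$

Consider Example 1 with inputs uniform on $[0,1]$. The payoff is positive, bounded and Lipschitz in $y$ with constant $1/4$. The constant models $(-t,-t)$ give payoffs tending to zero as $t\to\infty$, so Theorem 3 gives every explanation the value $0$. But the true model $f=0$ has $\overline U(f)=1/2$. Thus (2) fails for every sequence $\{\Phi_n\}$.

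YYZ's argument infers that models consistent with $\overline\Gamma_nf$ must converge to $f$, because the sets of consistent models intersect in $\{f\}$. This does not follow. If $\Phi_n$ is spanned by the first $n$ elements of an orthonormal basis $\{e_i\}$, then $f+e_{n+1}$ is consistent with $\overline\Gamma_nf$ and stays at distance one from $f$. Their exact result for affine payoffs (YYZ Theorem 2) does not use this inference and is unaffected.

A standard compactness argument restores the conclusion if the DM knows that the true model lies in a compact set.

**Proposition 2.** *Let $\bigcup_n\Phi_n$ be dense in $F=L^2(\mu_0)^M$, and let $C\subset F$ be nonempty and compact. Suppose that each $u(\cdot,0,a)$ is integrable and that $|u(x,y,a)-u(x,y',a)|\le L(x)|y-y'|$ for some $L\in L^2(\mu_0)$. Then $\delta_n:=\sup_{g\in C}\|g-\overline\Gamma_ng\|_2\to0$, and every $f\in C$ satisfies*

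$$
\max_{a\in A}\inf_{\substack{g\in C\\ \overline\Gamma_ng=\overline\Gamma_nf}}\mathbb E[u(x,g(x),a)]\ \ge\ \overline U(f)-2\|L\|_2\,\delta_n .
$$

## 5 Discussion

### 5.1 Comparing the Proofs

YYZ reach Theorem 1 in four stages. They bound the dimension of a set of exceptional priors, extend the bound to larger model spaces, specialize it to point masses, and finish with a density argument. The first stage, their Lemma 1, consists of five claims. It uses the Banach space of bounded Borel functions, adjoint operators and a closed range theorem.[2]

The proof below replaces this chain with a formula for the harmful model. Its only algebraic ingredient is that $n+1$ vectors in an $n$-dimensional space are linearly dependent. The saving comes from two choices:

1. Each perturbation is aimed at the desired output from the start. One scalar normalization then sets all $M$ output coordinates, so no argument about coordinate functionals or their kernels is needed.
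2. The linear dependence selects the harmful input. Any of the $n+1$ candidates will do, so the exceptional inputs never have to be identified.

[2] Their Claim L1.4 also has a gap. It infers that a vector in a sum of two subspaces lies in the second if it does not lie in the first. The lemma itself is true, and the construction in the proof of Theorem 2 establishes it.

### 5.2 Smaller Spaces of Models

The proof of Theorem 1 uses the richness of $F$ only to prescribe values at $n+1$ distinct inputs. Theorem 1 and Proposition 1 therefore hold, with the same proofs, for every linear space $F$ that can interpolate arbitrary outputs at any $n+1$ inputs.

The polynomials form such a space. So do the one-hidden-layer ReLU networks of unrestricted width: project onto a line on which the inputs remain distinct, and interpolate piecewise linearly. Futility thus persists even when the DM knows that the true model is continuous.

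## 6 Conclusion

Rawlsian futility follows from a single linear dependence: an $n$-dimensional linear explanation cannot exclude an output at $n+1$ different inputs. Similar counts show that explanations can also fail under ambiguity and on average. Positive results need more structure, such as affine payoffs or a compact set of possible models.

## Proofs

**Proof of Theorem 1 (Rawlsian Futility)** Fix $a\in A$ and a real number $r>\inf_{x,y}u(x,y,a)$. Since $u$ is continuous and $X$ has no isolated points, there are an output $y$ and distinct inputs $x_0,\dots,x_n$ with $u(x_i,y,a)<r$ for every $i$.

Let $g_i\in F$ equal $y-\phi(x_i)$ at $x_i$ and vanish at the other $n$ chosen inputs; the bounded Borel function $(y-\phi(x_i))\mathbf 1_{\{x_i\}}$ will do. The $n+1$ vectors $\Gamma g_i\in\Phi$ are linearly dependent. After scaling, $\sum_ic_i\Gamma g_i=0$ with $c_k=1$ for some $k$. Then

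$$
f:=\phi+\sum_{i=0}^nc_ig_i\qquad\text{satisfies}\qquad\Gamma f=\phi\quad\text{and}\quad f(x_k)=y, \tag{3}
$$

so $u(x_k,f(x_k),a)<r$. As $r$ was arbitrary, this proves the first inequality in

$$
\inf_{\substack{f\in\Gamma^{-1}(\phi)\\ x\in X}}u(x,f(x),a)\ \le\ \inf_{\substack{y\in Y\\ x\in X}}u(x,y,a)\ \le\ \inf_{\substack{f\in F\\ x\in X}}u(x,f(x),a)\ \le\ \inf_{\substack{f\in\Gamma^{-1}(\phi)\\ x\in X}}u(x,f(x),a).
$$

The other two hold because $f(x)\in Y$ and $\Gamma^{-1}(\phi)\subseteq F$. Maximizing over $a$ gives the theorem. ■

**Proof of Proposition 1** Construction (3) applies to any $n+1$ distinct inputs and gives a consistent model with output $y$ at one of them. Hence there cannot be $n+1$ exceptions. ■

**Proof of Theorem 2 (Futility under Ambiguity)** If $w_2(a)=0$, the payoff does not depend on the output, and the three infima agree. Suppose that $w_2(a)\ne0$. I show that all three equal $-\infty$.

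Choose linearly independent priors $\nu_0,\dots,\nu_n\in\mathcal M$. These exist whether $\dim\mathcal M$ denotes linear or affine dimension. The linear map $h\mapsto(\mathbb E_{\nu_j}[h])_{j=0}^n$ sends the bounded real Borel functions onto $\mathbb R^{n+1}$. Otherwise some $b\neq 0$ would be orthogonal to its range, and taking $h$ to be an indicator would give $\sum_jb_j\nu_j(B)=0$ for every Borel set $B$. So there are bounded Borel functions $h_i$ with $\mathbb E_{\nu_i}[h_i]=1$ and $\mathbb E_{\nu_j}[h_i]=0$ for $j\ne i$.

Given $y\in Y$, put $g_i=(y-\mathbb E_{\nu_i}[\phi])h_i\in F$. Choose a relation $\sum_ic_i\Gamma g_i=0$ with some $c_k=1$. Then $f=\phi+\sum_ic_ig_i$ satisfies $\Gamma f=\phi$ and $\mathbb E_{\nu_k}[f]=y$. By (1),

$$
\mathbb E_{\nu_k}[u(x,f(x),a)]=\mathbb E_{\nu_k}[u(x,y,a)]\le w_0(a)+\max_{0\le j\le n}\mathbb E_{\nu_j}[x]^\top w_1(a)+y^\top w_2(a).
$$

The right side bounds all three infima from above. Set $y=-t\,w_2(a)$ and let $t\to\infty$. ■

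**Proof of Theorem 3 (Utilitarian Futility with Bounded Payoffs)** Fix $a\in A$, $h\in F$ and an integer $N\ge1$. Since $\mu_0$ is atomless, $X$ can be partitioned into measurable sets $B_1,\dots,B_N$, each of probability $1/N$. Put $g_i=(h-\phi)\mathbf 1_{B_i}\in F$.

Choose $I\subseteq\{1,\dots,N\}$ so that $(\Gamma g_i)_{i\in I}$ is a basis for the span of $\Gamma g_1,\dots,\Gamma g_N$. Then $|I|\le n$, and for suitable scalars $c_i$,

$$
\Gamma h-\phi=\sum_{i=1}^N\Gamma g_i=\sum_{i\in I}c_i\Gamma g_i .
$$

The model $f=h-\sum_{i\in I}c_ig_i$ is therefore consistent with $\phi$. It equals $h$ outside a set of probability at most $n/N$, so

$$
\mathbb E[u(x,f(x),a)]\le\mathbb E[u(x,h(x),a)]+\frac{2n}{N}\sup|u| .
$$

Since $N$ and $h$ were arbitrary, the infimum of the expected payoff over $\Gamma^{-1}(\phi)$ is at most its infimum over $F$. The reverse inequality follows from $\Gamma^{-1}(\phi)\subseteq F$. Maximizing over $a$ gives the theorem. ■

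**Proof of Proposition 2** We have $\|g-\overline\Gamma_ng\|_2=\operatorname{dist}(g,\Phi_n)$. For each $\varepsilon>0$, the open sets $\{g:\operatorname{dist}(g,\Phi_n)<\varepsilon\}$ increase with $n$ and cover $F$. By compactness, they contain $C$ for all large $n$. Hence $\delta_n\to0$.

If $f,g\in C$ and $\overline\Gamma_nf=\overline\Gamma_ng$, the triangle inequality gives $\|f-g\|_2\le2\delta_n$. By the Lipschitz bound and the Cauchy–Schwarz inequality,

$$
\mathbb E[u(x,g(x),a)]\ge\mathbb E[u(x,f(x),a)]-2\|L\|_2\,\delta_n .
$$

Take the infimum over such $g$, and then the maximum over $a$. ■
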